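\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}

\title{A Minimax Optimal Sketched Variance Estimator\\ for Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the predictive variance of kernel ridge regression from one $m$-dimensional Gaussian projection of the kernel matrix. Our estimator has the same order of cost as that of Liu, Honorio and Cheng. Its uniform relative error is governed by the $\ell_2$ tail of the spectrum, whereas the Nystr\"om guarantee involves the $\ell_1$ tail. A lower bound for all one-pass estimators matches this rate for every eigenvalue decay, up to a constant factor in $m$. For cubic splines with $m\asymp n^{1/5}$, the uniform error is $O(n^{-9/10}\sqrt{\log n})$. The earlier estimator was known to have error $O(n^{-1/5})$, and we show that its error is at least of order $n^{-4/5}$, the size of the variance itself.
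\end{abstract}

\section{Introduction}

The predictive variance of kernel ridge regression (KRR) sets the width of confidence intervals and ranks unlabeled points in active learning. With $n$ training points, computing it by direct factorization takes $O(n^3)$ operations. The variance tends to zero as $n$ grows, so an approximation is useful only if its \emph{relative} error is small.

Low-rank methods reduce the cost of KRR while preserving its prediction risk \cite{AM,MM,RCR,YPW}. Liu, Honorio and Cheng \cite{LHC} applied this approach to the variance $V_1$. From a projection of dimension $m$ they built an estimator $V_2$ and proved that $\sup_x|V_2(x)-V_1(x)|\lesssim\sigma^2/(n\lambda)$, where $\sigma^2$ is the noise variance and $\lambda$ is the tuning parameter. This does not control relative error, since $V_1$ obeys the same bound. The strongest guarantee we know for $V_2$ follows from the Nystr\"om analysis of Frangella, Tropp and Udell \cite{FTU}. It gives relative error of order $(\lambda m)^{-1}\sum_{j>m/4}\hmu_j$, where $\hmu_j$ are the eigenvalues of the kernel matrix. For splines at the projection dimension recommended in \cite{LHC}, this quantity does not tend to zero. Monte Carlo estimators \cite{PY} reach relative error $m^{-1/2}$ at a point, but they solve $m$ linear systems of size $n$.

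In this paper we construct an estimator whose relative error, uniformly over a test set, is of order
\[
\frac{w}{\lambda m}\Big(\sum_{j>m/8}\hmu_j^2\Big)^{1/2}.
\]
Here $w$ is a Gaussian width of the test set, and $w\lesssim\sqrt{\log n}$ for splines. Under polynomial decay this improves the Nystr\"om rate by the factor $w/\sqrt m$. We prove a corresponding lower bound for every eigenvalue decay, including the dependence on $w$. Under polynomial decay it holds even when the projection is chosen adaptively. We also show that $V_2$ is biased upward, so that the improvement requires a new estimator.

For active learning from a pool of $N\ge2$ points, one has $w\lesssim\sqrt{\log N}$ for every kernel. A single projection therefore gives all the uncertainty scores with small relative error.

\section{Preliminaries}

Let $y_i=f^*(X_i)+\epsilon_i$, $i=1,\dots,n$, with independent centered errors of variance $\sigma^2$. Let $K(\cdot,\cdot)$ be a positive semidefinite kernel on $\cX$. As in \cite{LHC}, $K$ also denotes the matrix with entries $K(X_i,X_j)/n$, its eigenvalues are $\hmu_1\ge\dots\ge\hmu_n\ge0$, and $k(x)=(K(x,X_i))_{i\le n}$. Put
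\[
R=(K+\lambda I)^{-1},\qquad u(x)=Rk(x).
\]
The KRR prediction at $x$ is $u(x)^\top y/n$. Its variance given the design is
\[
V_1(x)=\frac{\sigma^2}{n^2}\|u(x)\|^2 .
\]
The design is fixed, except in Example 1. We use the spectral quantities
\[
s_\lambda=\#\{j:\hmu_j>\lambda\},\quad \nu_\lambda=\tr(K^2R^2),\quad d_\lambda=\tr(KR),\quad \Delta_r=\Big(\sum_{j>r}\hmu_j^2\Big)^{1/2}.
\]
Comparing terms gives
\begin{equation}\label{eq:spec}
s_\lambda/4\le\nu_\lambda\le d_\lambda,\qquad \Delta_r^2\le4\lambda^2\nu_\lambda\quad\text{for } r\ge s_\lambda .
\end{equation}
If $K(x,x)\le1$, then $k(x)k(x)^\top\preceq nK$, and so
\begin{equation}\label{eq:ell}
u(x)\in\{\sqrt n\,RK^{1/2}\zeta:\|\zeta\|\le1\}.
\end{equation}
In particular $V_1(x)\le\sigma^2/(4n\lambda)$.

For bounded $T\subset\bbR^n$ let $\rad(T)=\sup_{u\in T}\|u\|$ and $w(T)=\bbE\sup_{u\in T}|g^\top u|$, where $g\sim N(0,I)$. Fix a test set $\cX_0\subseteq\cX$. We omit points with $k(x)=0$, where $V_1$ and our estimator both vanish. The \emph{width} of the test set is
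\[
w=w\big(\{u(x)/\|u(x)\|:x\in\cX_0\}\big).
\]
A set of $N$ points has $w\le\sqrt{2\log(2N)}$.

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $A^+$ is the pseudoinverse. The letters $c,C$ denote positive absolute constants that may change from line to line. Besides Gaussian concentration of Lipschitz functions, we use the following facts from \cite{Ver}. Here $G$ is a standard Gaussian $p\times h$ matrix and $A$ is fixed.
\begin{itemize}
\item[(G1)] With probability at least $1-e^{-t^2/2}$, $\|GA\|\le\|A\|_F+(\sqrt p+t)\|A\|$.
\item[(G2)] If $h\le p$, then with probability at least $1-2e^{-t^2/2}$ all singular values of $G$ are within $\sqrt h+t$ of $\sqrt p$.
\item[(G3)] If $A$ is symmetric, then $\|GAG^\top-(\tr A)I\|\le C(\sqrt p\|A\|_F+p\|A\|)$ with probability at least $1-2e^{-p}$. This is the Hanson--Wright inequality on a $1/4$-net of the sphere.
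\item[(G4)] (Talagrand.) Suppose $\xi_0=0$ and $\|\xi_u-\xi_{u'}\|_{\psi_2}\le\beta\|u-u'\|$ on $T\cup\{0\}$. Then $\sup_T|\xi_u|\le C\beta(w(T)+\sqrt t\rad(T))$ with probability at least $1-2e^{-t}$.
\end{itemize}

\section{Corrected Randomly Projected Variance}

For $S\in\bbR^{m\times n}$, let $\widetilde K=KS^\top(SKS^\top)^+SK$ be the Nystr\"om approximation. By the Woodbury identity, the estimator of \cite{LHC} is
\[
V_2(x)=\frac{\sigma^2}{n^2}\|(\widetilde K+\lambda I)^{-1}k(x)\|^2 .
\]
The resolvent identity gives $|\sqrt{V_2/V_1}-1|\le\|K-\widetilde K\|/\lambda$. For Gaussian $S$ and $m\ge5$, \cite[Corollary 2.3]{FTU} implies $\bbE\|K-\widetilde K\|\le Cm^{-1}\sum_{j>m/4}\hmu_j$. Together these give the guarantee quoted in the introduction, when that quantity is bounded.

We reserve part of the projection to estimate the error of the low-rank approximation. Let $m=8r\le n$, and let $S$ have independent $N(0,1/r)$ entries. Split it into blocks $S_1,S_2,S_3$ with $3r$, $4r$ and $r$ rows. Let $Z$ be an orthonormal basis of the range of $KS_1^\top$, and set
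\[
L=Z(S_2Z)^+S_2K,\qquad E=K-L,\qquad a(x)=(L+\lambda I)^{-1}k(x).
\]
Since $(K+\lambda I)a=k+Ea$, we have $u=a-REa$, and therefore
\begin{equation}\label{eq:exact}
\|u\|^2=\|a\|^2-2a^\top REa+(Ea)^\top R^2Ea .
\end{equation}
We estimate $R$ and $R^2$ from $M=S_3KS_3^\top$. Let $\theta>-\lambda_{\min}(M)$ be the unique solution of
\begin{equation}\label{eq:cal}
\tr(M+\theta I)^{-1}=r/\lambda .
\end{equation}
The value of $\theta$ may be negative. Define
\[
Q=(M+\theta I)^{-1},\quad \widehat c=\frac{r}{\lambda^2\tr Q^2},\quad F_1=S_3^\top QS_3,\quad F_2=\widehat c\,S_3^\top Q^2S_3 .
\]
Replacing $R^i$ by $F_i$ in (\ref{eq:exact}) gives our estimator, which we call $V_4$ because $V_3$ is used in \cite{LHC}:
\begin{equation}\label{eq:V4}
V_4(x)=\frac{\sigma^2}{n^2}\Big\{\|a(x)\|^2-2\,b(x)^\top S_3a(x)+\widehat c\,\|b(x)\|^2\Big\},\qquad b(x)=Q(S_3K-S_3L)a(x).
\end{equation}
If $L+\lambda I$ is singular, set $V_4=0$. The estimator sees $K$ only through $SK$. Forming $SK$ costs $O(mn^2)$ and the remaining preparation costs $O(m^2n)$. By the Woodbury identity, each test point then costs $O(mn)$. These are also the costs of $V_2$.

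The next two lemmas describe the two parts of the construction. They are proved in the Appendix.

\begin{Lemma}\label{lem:pilot}
With probability at least $1-Ce^{-cr}$, we have $\|E\|+\|E\|_F/\sqrt r\le C\Delta_r/\sqrt r$.
\end{Lemma}

\begin{Lemma}\label{lem:res}
Let $r\ge C(1+\nu_\lambda)$. There is an event $\cG$, determined by $S_3$ and of probability at least $1-Ce^{-cr}$, on which $\|Q\|\le4/\lambda$ and $\widehat c\le1$. For all fixed unit vectors $v,v'$, all $1\le t\le r$ and $i=1,2$,
\[
\bbP\Big(\cG\cap\big\{|v^\top(F_i-R^i)v'|>C\lambda^{-i}\sqrt{t/r}\big\}\Big)\le4e^{-t}.
\]
\end{Lemma}

Several ingredients come from earlier work. The matrix $L$ is the generalized Nystr\"om approximation \cite{TYUC,EW}, and Lemma~\ref{lem:pilot} follows the arguments of \cite{HMT,TYUC}. LeJeune et al.\ \cite{LPJBT} found the asymptotic first- and second-order equivalents behind $F_1$ and $F_2$, including negative shifts. Romanov, Zhang and Pilanci \cite{RZP} proposed the calibration (\ref{eq:cal}), and proved non-asymptotic bounds for averages of copies of $F_1$ when $r\ge1.5d_\lambda$. Lemma~\ref{lem:res} treats a single copy of both $F_1$ and $F_2$, with $\nu_\lambda$ in place of $d_\lambda$. Correcting a low-rank approximation by random probes is the principle of Hutch++ \cite{MMMW}. It has been used for Gaussian process likelihoods \cite{WPHCG} and for one-pass traces of matrix functions \cite{MAS}. Our contributions are the estimator (\ref{eq:V4}) and the three theorems below.

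\section{Main Results}

We begin with the upper bound, which holds for every kernel, design and $\lambda>0$.

\begin{Theorem}\label{thm:main}
There are absolute constants $C_0,C,c$ with the following property. Let $m\ge C_0(1+\nu_\lambda)$ and $t\ge1$, and put $\eps_m=\Delta_{m/8}/(\lambda m)$. Each of the following holds with probability at least $1-2e^{-t}-Ce^{-cm}$.
\begin{itemize}
\item[(a)] For a test set of width $w$,
\[
\sup_{x\in\cX_0}\Big|\frac{V_4(x)}{V_1(x)}-1\Big|\le C\eps_m(w+\sqrt t).
\]
\item[(b)] If $K(x,x)\le1$ on $\cX_0$, then, whatever the width,
\[
\sup_{x\in\cX_0}|V_4(x)-V_1(x)|\le\frac{C\sigma^2}{n\lambda}\,\eps_m\sqrt{d_\lambda+t}.
\]
\end{itemize}
\end{Theorem}

By (\ref{eq:spec}), $\eps_m\le2\sqrt{\nu_\lambda}/m$. Thus (b) multiplies the bound of \cite{LHC} by at most $C(d_\lambda+t)/m$. Up to constants, the condition on $m$ is no stronger than Assumption A1 of \cite{LHC}. For Gaussian $S$, that assumption requires $m\gtrsim s_\lambda$, and its operator norm bound applied to one row requires $\sum_{j>s_\lambda}\hmu_j\lesssim m\lambda$. Hence it requires $m\gtrsim d_\lambda\ge\nu_\lambda$.

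\begin{proof}
We show that for any fixed bounded $T$, with the stated probability, the quadratic form in (\ref{eq:V4}) evaluated at $k=(K+\lambda I)u$ satisfies
\begin{equation}\label{eq:gen}
\sup_{u\in T}\Big|\frac{n^2}{\sigma^2}V_4-\|u\|^2\Big|\le C\eps_m\rad(T)\big(w(T)+\sqrt t\rad(T)\big).
\end{equation}
Part (a) follows by homogeneity, on taking for $T$ the normalized vectors $u(x)$. For (b), take the ellipsoid (\ref{eq:ell}). It has $\rad(T)^2\le n/(4\lambda)$ and $w(T)^2\le n\tr(KR^2)\le nd_\lambda/\lambda$.

Dividing $K$, $k$ and $\lambda$ by $\lambda$ changes neither side of (\ref{eq:gen}), so let $\lambda=1$. Condition on $S_1,S_2$ in the event of Lemma~\ref{lem:pilot}, and call its bound $\rho=C\Delta_r/\sqrt r$. By (\ref{eq:spec}), $\rho\le1/2$ when $C_0$ is large. Then $L+I$ is invertible and $a=Bu$, where $B=(I-RE)^{-1}$ has norm at most $2$. By (\ref{eq:exact}), the error in (\ref{eq:gen}) equals $(Bu)^\top D(Bu)$, where
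\[
D=-2(F_1-R)E+E^\top(F_2-R^2)E .
\]
By (G1), the event $\cG'=\cG\cap\{\|S_3E\|\le C\rho\}$ has probability at least $1-Ce^{-cr}$. We claim that for fixed unit vectors $v,v'$ and all $t\ge1$,
\begin{equation}\label{eq:tail}
\bbP\big(|v^\top Dv'|1_{\cG'}>C\rho\sqrt{t/r}\big)\le8e^{-t}.
\end{equation}
For $t\le r$ this follows from Lemma~\ref{lem:res}, because $E$ is independent of $S_3$. For $t>r$, note that $|v^\top Dv'|\le C\rho(1+\|S_3v\|)$ on $\cG'$, and that $\bbP(\|S_3v\|>1+\sqrt{2t/r})\le e^{-t}$.

Let $\xi_u=(Bu)^\top D(Bu)1_{\cG'}$. Then
\[
\xi_u-\xi_{u'}=\big\{(B(u-u'))^\top DBu+(Bu')^\top DB(u-u')\big\}1_{\cG'}.
\]
So (\ref{eq:tail}) gives $\|\xi_u-\xi_{u'}\|_{\psi_2}\le C\rho r^{-1/2}\rad(T)\|u-u'\|$ on $T\cup\{0\}$. Since $\rho r^{-1/2}\le C\eps_m$, (G4) proves (\ref{eq:gen}).
\end{proof}

Next we turn to optimality. An \emph{instance} consists of a kernel, a design and a test set. A \emph{one-pass estimator} draws $S\in\bbR^{m\times n}$ from any distribution that does not depend on the instance. Its output $\widehat V(x)$ is any measurable, possibly randomized, function of $S$, $SK$, $k(x)$ and $K(x,x)$. An \emph{adaptive estimator} may also choose each row of $S$ after seeing the previous rows of $SK$. In both models the projection is formed before the test point is given.

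Fix $\mu_1\ge\dots\ge\mu_n\ge0$, and let $\mathcal K(\mu)$ be the class of instances with $\hmu_j\le\mu_j$ for all $j$. The estimator may know $\mu$. In the next theorem and its proof, $s_\lambda,\nu_\lambda,d_\lambda$ and $\Delta_r$ are computed from $\mu$.

\begin{Theorem}\label{thm:lower}
There are an absolute integer $C_1$ and an absolute $c>0$ such that the following holds when $C_1\nu_\lambda\le m\le n/C_1$.
\begin{itemize}
\item[(a)] Let $q$ be an integer with $1\le q\le s_\lambda$. For every one-pass estimator there is an instance in $\mathcal K(\mu)$, with $|\cX_0|\le9^q$ and $w\le\sqrt q$, on which
\[
\sup_{x\in\cX_0}\Big|\frac{\widehat V(x)}{V_1(x)}-1\Big|\ge c\,\frac{\Delta_{C_1m}}{\lambda m}\sqrt q
\]
with probability at least $1/2$.
\item[(b)] If also $m\ge d_\lambda$, the instance in (a) can be chosen so that $K(x,x)\le1$ on $\cX_0$ and, with probability at least $1/2$,
\[
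\sup_{x\in\cX_0}|\widehat V(x)-V_1(x)|\ge\frac{c\sigma^2}{n\lambda}\,\frac{\Delta_{C_1m}}{\lambda m}\sqrt q .
\]
\item[(c)] For adaptive estimators and every integer $1\le q\le m$, statement (a) holds with $\sqrt m\,\mu_{C_1m}$ in place of $\Delta_{C_1m}$.
\end{itemize}
\end{Theorem}

Part (a) matches Theorem~\ref{thm:main}(a) for $1\le w^2\le s_\lambda$, apart from the constant in the index of $\Delta$. Part (b) with $q=s_\lambda$ matches Theorem~\ref{thm:main}(b) in the same sense when $d_\lambda\asymp s_\lambda$. Under polynomial decay and for $m\le n/(2C_1)$, all three parts match up to constant factors.

The proof perturbs the leading part of $K$ and uses the tail to cancel the effect on $SK$. It relies on the following small-ball form of the Fisher information argument behind the van Trees inequality \cite{GL}, which is proved in the Appendix.

\begin{Lemma}\label{lem:ball}
Consider a probability density proportional to $\kappa^2e^{-\phi}$ on $\bbR^p$. Suppose that $0\le\kappa\le1$ is compactly supported and $\Lambda$-Lipschitz. Suppose that $\phi$ is smooth near the support of $\kappa$, with $\nabla^2\phi\preceq\Lambda^2I$ on that support. Then every ball of radius $\delta$ has probability at most $\delta\Lambda(6\,\bbE\kappa^{-2}/p)^{1/2}$.
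\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a small absolute constant $\eta$, and then large integers $A,J$ depending on $\eta$. Put $C_1=J^2$. The constants in $O(\cdot)$ do not depend on $\eta,A,J$. We may assume that the claimed bounds are positive.

Any matrix $K\succeq0$ and vectors $\omega\in\bbR^n$ define an instance. Use the linear kernel, the design $X_i=\sqrt nK^{1/2}e_i$, and the test points $x=K^{1/2}\omega$. Then $k(x)=\sqrt nK\omega$ and $K(x,x)=\omega^\top K\omega$.

\emph{Step 1: a random instance.} Put $N_0=q$ and $\tau_0=\lambda/4$. For $l=1,\dots,\ell$ put $N_l=2^{l-1}Jm$ and $\tau_l=\mu_{2N_l}/4$, where $\ell$ is the largest index with $N_\ell\le n/J$. Let $N=\sum_{l\ge0}N_l$ and $\Delta_*^2=\sum_{l\ge1}N_l\tau_l^2$. From $\nu_\lambda\le m/J^2$ we get $q\le4m/J^2$, $N\le2n/J$ and $\tau_1\le\eta\lambda$. Monotonicity of $\mu$ and (\ref{eq:spec}) give
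\begin{equation}\label{eq:dstar}
\frac{\Delta_{2Jm}^2}{32J}\le\frac1{32}\sum_{2N_1<j\le4N_\ell}\mu_j^2\le\Delta_*^2\le\frac{\lambda^2m}{J^2},\qquad \sum_{l\ge1}N_l\tau_l\le\lambda d_\lambda .
\end{equation}
The first inequality holds because the sum has at least $n/J$ terms.

Let $W=\diag(W_0,\dots,W_\ell)$ have symmetric blocks of sizes $N_l$, with density proportional to
\begin{equation}\label{eq:prior}
\kappa(W)^2\exp\Big(-\frac A2\sum_lN_l\|W_l\|_F^2\Big),\qquad\kappa(W)=(1-\|W\|/\eta)_+ .
\end{equation}
Under the Gaussian factor alone, $\|W_l\|$ has mean at most $C/\sqrt A$ and variance at most $1/(AN_l)$. For large $A$, the Gaussian mean of $\|W\|$ is thus at most $\eta/2$, and that of $\kappa^2$ is at least $1/4$. Hence $\bbE\kappa^{-2}\le4$ under (\ref{eq:prior}). With an independent standard Gaussian $G\in\bbR^{n\times N}$, set
\[
K=G\Sigma G^\top/n,\qquad\Sigma=\diag\big(\tau_l(I+W_l)^{-1}\big)_{l=0}^{\ell}.
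\]
Let $G_1$ consist of the first $2m$ rows of $G$, and $G_2$ of the others. Denote their column blocks by $G_{1l},G_{2l}$. Put $Y_l=(I+W_l)^{-1}G_{1l}^\top$, and let $Y_*$ consist of the first $m$ columns of $Y_0$. The test points are given by
\[
\omega_z=\frac{c_1}{m}\sqrt{\frac n\lambda}\begin{pmatrix}Y_*^\top z\\0\end{pmatrix},
\]
where $c_1$ is a small constant and $z$ runs over a $1/4$-net, of size at most $9^q$, of the unit sphere of $\bbR^q$. The vectors $u(x)$ span at most $q$ dimensions, so $w\le\sqrt q$.

This instance is independent of the estimator's randomness, which we now fix. Rotating the last $n-m$ coordinates preserves both the law of $G$ and the definition of $\omega_z$. We may therefore assume that the rows of $S$ are supported on the first $2m$ coordinates. At every test point, the input to the estimator is then determined by $Y_*$ and the blocks
\begin{equation}\label{eq:obs}
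nK_{11}=\sum_l\tau_lY_l^\top(I+W_l)Y_l,\qquad nK_{21}=\sum_l\tau_lG_{2l}Y_l .
\end{equation}

\emph{Step 2: a good event.} Let $\cE$ be the event that the singular values of $Y_l$ lie in $[\sqrt{N_l}/2,2\sqrt{N_l}]$ for all $l\ge1$, and that
\[
\|Y_0\|\le2\sqrt m,\qquad\|Y_*Y_*^\top/m-I\|\le3\eta,\qquad\|G_2^\top G_2/n-I\|\le\eta .
\]
It depends only on $Y=(Y_l)_l$ and $G_2$. By (G2), $\bbP(\cE)\ge0.9$ for large $J$.

The following holds on $\cE$ for every $W$ with $\|W\|\le\eta$. We have $\|G_1\|^2=O(N+m)=O(\eta^2n)$. So both $G/\sqrt n$ and $\binom{0}{G_2}/\sqrt n$ are within $O(\eta)$ of the orthonormal polar factor of the latter. Let $U$ be the first $q$ columns of this factor. Blocks $0,\dots,l$ have total size at most $2N_l$ for $l\ge1$, and $\|G\|^2\le2n$. Hence $\hmu_j\le\mu_j$ for all $j$.

Block $l$ of the vector $\Sigma G^\top\binom{Y_*^\top z}{0}$ is $\tau_lY_l\binom{Y_*^\top z}{0}$. For $l=0$ this equals $\tau_0m(z+O(\eta))$. By (\ref{eq:dstar}), the other blocks have total norm $O(\Delta_*\sqrt m)=O(\eta\lambda m)$. Therefore
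\begin{equation}\label{eq:approx}
K=\tau_0UU^\top+O(\eta\lambda),\qquad k(x)=\frac{c_1\sqrt{n\lambda}}4\big(Uz+O(\eta)\big).
\end{equation}
In particular $V_1(x)\asymp\sigma^2/(n\lambda)$. Also (\ref{eq:obs}) and (\ref{eq:dstar}) give $K(x,x)=O(c_1^2(1+d_\lambda/m))$. For small $c_1$, part (b) will thus follow together with part (a).

\emph{Step 3: directions that the projection does not see.} For a symmetric $q\times q$ matrix $\Theta$, define $H(\Theta)=\diag(H_0,\dots,H_\ell)$ by
\[
H_0=\Theta,\qquad H_l=-\frac{\tau_0\tau_lN_l}{\Delta_*^2}(Y_l^+)^\top Y_0^\top\Theta Y_0Y_l^+\quad(l\ge1).
\]
On $\cE$ we have $Y_l^+Y_l=I$ for $l\ge1$, so $\sum_{l\ge0}\tau_lY_l^\top H_lY_l=0$. Replace $W$ by $W'=W+H(\Theta)$, keeping $Y$ and $G_2$ fixed. By (\ref{eq:obs}), no output of the estimator changes. In both the operator and the Frobenius norm,
\begin{equation}\label{eq:H}
\|H_l\|\le4\lambda m\tau_l\Delta_*^{-2}\|\Theta\|\qquad(l\ge1).
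\end{equation}

Suppose that $\|W\|,\|W'\|\le\eta$, and mark the new instance by primes. Block $0$ of $\Sigma'-\Sigma$ is $-\tau_0\Theta+O(\eta\lambda\|\Theta\|)$. The other blocks are $O(\lambda\|\Theta\|/J)$, by (\ref{eq:H}) and $\Delta_*^2\ge Jm\tau_l^2$. Only the block $K_{22}=G_2\Sigma G_2^\top/n$ changes, so
\[
K'-K=-\tau_0U\Theta U^\top+O(\eta\lambda\|\Theta\|).
\]
Insert this and (\ref{eq:approx}) into the identity
\begin{equation}\label{eq:R2}
R^2-R'^2=R^2(K'-K)R'+R(K'-K)R'^2 .
\end{equation}
Since $2\tau_0/(\lambda+\tau_0)=2/5$, we obtain
\[
V_1'(x)/V_1(x)-1=\tfrac25z^\top\Theta z+O(\eta\|\Theta\|).
\]
Some net point has $|z^\top\Theta z|\ge\|\Theta\|/2$, and there the left side is at least $\|\Theta\|/10$ in absolute value. If the estimator has uniform relative error at most $\eps\le1/2$ on both instances, then $|V_1'/V_1-1|\le4\eps$. Hence
\begin{equation}\label{eq:diam}
\|\Theta\|_F\le40\eps\sqrt q .
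\end{equation}

\emph{Step 4: anti-concentration.} Change variables from $G_1$ to $Y$. Given $(Y,G_2)$, the density of $W$ is proportional to $\kappa^2e^{-\phi}$, where
\[
\phi(W)=\sum_l\Big\{\frac A2N_l\|W_l\|_F^2-2m\log\det(I+W_l)+\frac12\|(I+W_l)Y_l\|_F^2\Big\}.
\]
On $\cE$, condition further on the coset of $W$ modulo the range of the linear map $H$. Parametrize this coset by $\Theta$, in a Euclidean space of dimension $q(q+1)/2$. By (\ref{eq:H}) and (\ref{eq:dstar}), the second derivative of $\phi$ along $H(\Theta)$ is at most
\[
C\sum_{l\ge0}(N_l+m)\|H_l\|_F^2\le C\Big(m+\frac{\lambda^2m^2}{\Delta_*^2}\Big)\|\Theta\|_F^2\le\Lambda^2\|\Theta\|_F^2,\qquad\Lambda=\frac{C\lambda m}{\Delta_*}.
\]
The same estimate shows that $\kappa$ is $\Lambda$-Lipschitz in $\Theta$, after enlarging $C$. By (\ref{eq:diam}), the values of $\Theta$ at which the estimator succeeds lie in a ball of radius $40\eps\sqrt q$. Apply Lemma~\ref{lem:ball}, and average using Jensen's inequality and $\bbE\kappa^{-2}\le4$. This gives
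\[
\bbP\Big(\cE\cap\Big\{\sup_{\cX_0}|\widehat V/V_1-1|\le\eps\Big\}\Big)\le\frac{C\eps\lambda m}{\Delta_*\sqrt q}.
\]
For $\eps=c\Delta_*\sqrt q/(\lambda m)\le1/2$, the right side is at most $0.1$. So with probability at least $0.8$, the instance has all the required properties and the estimator fails. Averaging over the estimator's randomness and using Fubini's theorem yields one such instance with failure probability at least $1/2$. By (\ref{eq:dstar}), this proves (a) and (b).

\emph{Step 5: adaptive estimators.} Now let $N=C_1m$ and $\tau=\eta\mu_N\le\eta\lambda$. Draw $W$ from (\ref{eq:prior}) with a single block of size $N$, and put $K=\tau(I+W)\oplus0$. Let $U$ be an independent uniformly random $N\times q$ matrix with orthonormal columns. Take $k(x)=\sqrt n\binom{Uz}{0}$ for $z$ in the same net. By adding to $x$ a component orthogonal to the design, we can arrange that $K(x,x)=2/\tau$.

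Fix the estimator's randomness. We may assume that its queries are orthonormal vectors of $\bbR^N$. Let $\Pi$ project onto their orthogonal complement. It is independent of $U$, so $\|U-\Pi U\|\le\eta$ with probability at least $0.9$, by (G2). Given $U$ and the answers, the density of $W$ is the restriction of (\ref{eq:prior}) to the affine space of matrices consistent with the answers. For the Gaussian factor this follows by conditioning on one query at a time, as in \cite{SER}. Bayes' rule then supplies the factor $\kappa^2$.

Use $H(\Theta)=\Pi U\Theta U^\top\Pi$, which changes no query and no answer. By (\ref{eq:R2}),
\[
V_1'/V_1-1=-(2\tau/\lambda)\big(z^\top\Theta z+O(\eta\|\Theta\|)\big).
\]
Step 4 now applies with radius $C\eps\sqrt q\,\lambda/\tau$ and $\Lambda=C\sqrt m$. The success probability is at most $0.1+C\eps(\lambda/\tau)\sqrt{m/q}$, which proves (c).
\end{proof}

Our last theorem gives a lower bound on the upward bias of $V_2$ for each individual kernel matrix.

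\begin{Theorem}\label{thm:bias}
Let $S$ be Gaussian, $2m\le n$ and $\hmu_{2m}>0$. Then $\sum_iV_1(X_i)=\sigma^2\nu_\lambda$, and with probability at least $1-Ce^{-cm}$,
\[
\sum_{i=1}^n\{V_2(X_i)-V_1(X_i)\}\ge\frac{\sigma^2\hmu_{2m}}2\sum_{j\le2m}\frac{\hmu_j^2}{(\hmu_j+\lambda)^3}.
\]
\end{Theorem}

\begin{proof}
The first claim follows from $k(X_i)=nKe_i$. Since $0\preceq\widetilde K\preceq K$, the matrix $D=(\widetilde K+\lambda I)^{-1}-R$ satisfies $D\succeq R(K-\widetilde K)R$. The sum on the left, divided by $\sigma^2$, therefore equals
\[
\|(R+D)K\|_F^2-\|RK\|_F^2\ge2\tr(K^2RD)\ge2\tr\big(K^2R^3(K-\widetilde K)\big).
\]
Work in an eigenbasis of $K$. Then $(K-\widetilde K)_{jj}=\min_v\|K^{1/2}(e_j-S^\top v)\|^2$. For $j\le2m$, keep only the first $2m$ coordinates. This bounds the minimum below by $\hmu_{2m}$ times the squared distance from $e_j$ to a uniformly random $m$-dimensional subspace of $\bbR^{2m}$. That squared distance is Beta$(m/2,m/2)$, so it is at least $1/4$ except with probability $Ce^{-cm}$. A union bound over $j$ finishes the proof.
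\end{proof}

We now compare the rates. In the examples, constants may depend on the kernel.

\medskip\noindent\textbf{Example 1}: Take the periodic Sobolev kernel of integer order $\alpha\ge1$, with $\cX_0=[0,1]$ and independent uniform design points. Its eigenvalues are $\mu_j\asymp j^{-2\alpha}$ and its eigenfunctions are bounded by $\sqrt2$. Let $\lambda\asymp n^{-2\alpha/(2\alpha+1)}$, $s=\lambda^{-1/(2\alpha)}$ and $Cs\le m=o(n/\log n)$.

Truncating the Mercer expansion gives $\sum_{j>i}\hmu_j\le2\sum_{j>i}\mu_j$. Hence $\hmu_j\lesssim j^{-2\alpha}$, $d_\lambda\lesssim s$ and $\eps_m\lesssim(s/m)^{2\alpha}m^{-1/2}$. With probability tending to one, every $x$ is close to a design point, so $\|u(x)\|\ge c$. The map $u$ is also $C\sqrt n/\lambda$-Lipschitz. The curve $u/\|u\|$ thus has an $n^{-1/2}$-net of polynomial size, and $w\lesssim\sqrt{\log n}$. Theorem~\ref{thm:main} gives
\[
\sup_x|V_4(x)/V_1(x)-1|\lesssim(s/m)^{2\alpha}\sqrt{(\log n)/m}
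\]
with probability tending to one. By Theorem~\ref{thm:lower} with $q\asymp\log n$, this rate is minimax over instances with this decay and width, even among adaptive estimators.

To compare with $V_2$, let $\Gamma$ and $\widehat\Gamma$ be the population and empirical covariance operators on the RKHS. Put $K_x=K(x,\cdot)$ and $\gamma=\mu_{2m}/2\le\lambda$. We have $\sup_x\langle K_x,(\Gamma+\gamma)^{-1}K_x\rangle\lesssim m=o(n/\log n)$. So the operator Bernstein inequality gives $\widehat\Gamma+\gamma\succeq(\Gamma+\gamma)/2$ with probability tending to one; see \cite{RCR}. Then $\hmu_j\ge\mu_j/4$ for $j\le2m$, and
\[
V_1(x)\le\frac{\sigma^2}n\langle K_x,(\widehat\Gamma+\lambda)^{-1}K_x\rangle\lesssim\frac{\sigma^2s}n .
\]
Theorem~\ref{thm:bias} now gives $\sup_xV_1\asymp\sigma^2s/n$ and $\sup_x(V_2-V_1)\gtrsim(\sigma^2s/n)(s/m)^{2\alpha}$. In particular, at $m\asymp s$ the ratio $V_4/V_1$ tends to one uniformly, while $V_2/V_1$ does not. For cubic splines ($\alpha=2$) with $m\asymp n^{1/5}$,
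\[
\sup_x|V_4-V_1|\lesssim\sigma^2n^{-9/10}\sqrt{\log n},\qquad\sup_x|V_2-V_1|\gtrsim\sigma^2n^{-4/5}.
\]

\medskip\noindent\textbf{Example 2}: Suppose that $K(x,x)\le1$, $\hmu_j\lesssim e^{-\alpha j^p}$ and $\lambda\asymp(\log n)^{1/p}/n$. Then $d_\lambda\lesssim(\log n)^{1/p}$ and $\Delta_r\lesssim e^{-\alpha r^p/2}$. For any $A>0$, Theorem~\ref{thm:main}(b) gives uniform error $O(\sigma^2n^{-A})$ once $m$ is a large enough multiple of $(\log n)^{1/p}$. The bound in \cite{LHC} is $\sigma^2(\log n)^{-1/p}$. For such fast decay, however, \cite{FTU} already gives a polynomial rate for $V_2$, and we claim no gain over it.

\medskip\noindent\textbf{Example 3}: Suppose that $\hmu_j\asymp n^{\beta-1}j^{-\beta}$ with $1/2<\beta<1$, and let $\lambda\asymp\hmu_s$ with $1\ll s\ll n$. Then $\nu_\lambda\asymp s$, whereas $d_\lambda\asymp s^\beta n^{1-\beta}$. With $m\asymp s$, Theorem~\ref{thm:main} gives relative error $O(\sqrt{(\log N)/s})$ on a pool of $N\ge2$ points. The guarantees in \cite{LHC,FTU,RZP} need $m\gtrsim d_\lambda$, which is larger by the factor $(n/s)^{1-\beta}$.

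\section{Concluding Remarks}

The $\ell_2$ tail of the spectrum determines how accurately one projection can recover the predictive variance. Our upper bound is proved for Gaussian projections, while \cite{LHC} allows sub-Gaussian rows. An extension to those and to fast structured projections would be useful. The lower bounds are worst-case statements over $\mathcal K(\mu)$, so they do not rule out better methods for one known kernel. The constants, including the split of the rows of $S$, have not been optimized, and we report no numerical experiments.

\begin{thebibliography}{99}
\bibitem{AM} A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. \emph{NeurIPS}, 2015.
\bibitem{EW} E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
\bibitem{FTU} Z. Frangella, J. A. Tropp and M. Udell. Randomized Nystr\"om preconditioning. arXiv:2110.02820, 2021.
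\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{LPJBT} D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751, 2022.
\bibitem{LHC} M. Liu, J. Honorio and G. Cheng. Statistically and computationally efficient variance estimator for kernel ridge regression. arXiv:1809.06019, 2018.
\bibitem{MAS} M. Madhavan, A. Alexanderian and A. K. Saibaba. FlexTrace: exchangeable randomized trace estimation for matrix functions. arXiv:2603.05721, 2026.
\bibitem{MMMW} R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem{MM} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. \emph{NeurIPS}, 2017.
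\bibitem{PY} G. Papandreou and A. L. Yuille. Efficient variational inference in large-scale Bayesian compressed sensing. \emph{ICCV Workshops}, 2011.
\bibitem{RZP} E. Romanov, F. Zhang and M. Pilanci. Newton meets Marchenko--Pastur: massively parallel second-order optimization with Hessian sketching and debiasing. arXiv:2410.01374, 2024.
\bibitem{RCR} A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nystr\"om computational regularization. \emph{NeurIPS}, 2015.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{TYUC} J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. \emph{SIAM J. Matrix Anal. Appl.}, 2017.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WPHCG} J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham and J. R. Gardner. Preconditioning for scalable Gaussian process hyperparameter optimization. arXiv:2107.00243, 2021.
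\bibitem{YPW} Y. Yang, M. Pilanci and M. J. Wainwright. Randomized sketches for kernels: fast and optimal nonparametric regression. \emph{Ann. Statist.}, 2017.
\end{thebibliography}

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:pilot}}

Write $[A]=\|A\|+\|A\|_F/\sqrt r$. Let $U_1$ contain the leading $2r$ eigenvectors of $K$, and put $K_2=K(I-U_1U_1^\top)$. Since $r\hmu_{2r+1}^2\le\Delta_r^2$, we have $[K_2]\le2\Delta_r/\sqrt r$.

The matrix $P=S_1^\top(U_1^\top S_1^\top)^+U_1^\top$ satisfies $U_1^\top P=U_1^\top$, and the range of $KP$ lies in that of $Z$. Also $(S_2Z)^+S_2Z=I$ almost surely. Hence
\[
K_\perp:=(I-ZZ^\top)K=(I-ZZ^\top)K_2(I-P),\qquad E=K_\perp-Z(S_2Z)^+S_2K_\perp .
\]
Apply (G1) and (G2) first to $S_1$, and then to $S_2$ given $S_1$. With probability at least $1-Ce^{-cr}$, both pseudoinverses have norm at most $C$, $\|S_1K_2\|\le C[K_2]$, and $\|S_2K_\perp\|\le C[K_\perp]$. A matrix $A$ of rank at most $4r$ has $[A]\le3\|A\|$. Therefore $[E]\le C[K_\perp]\le C[K_2]$. \qed

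\subsection*{B. Proof of Lemma~\ref{lem:res}}

By scaling and rotation invariance, let $\lambda=1$ and let $K$ be diagonal. Write $S$ for $S_3$. Put $Q_1=Q$ and $Q_2=\widehat cQ^2$, so that $F_i=S^\top Q_iS$.

\emph{Step 1: the event $\cG$.} Fix a small absolute constant $\eta$. Write $K=K_h+K_t$, where $K_h$ keeps the eigenvalues above $\eta$, and put $\gamma=\tr K_t/r$. The assumption on $r$ gives $\operatorname{rank}K_h\le4\nu_\lambda/\eta^2\le r/16$ and $\|K_t\|_F^2\le4\nu_\lambda\le\eta^2r$. Let $\cG$ be the event that
\[
\|Sv\|\ge\|v\|/2\ \text{ on the range of }K_h,\qquad\|SK_tS^\top-\gamma I\|\le1/8,\qquad\|SK_t\|\le1 .
\]
By (G1)--(G3), $\bbP(\cG)\ge1-Ce^{-cr}$.

Consider any $r\times r$ symmetric matrix of the form
\begin{equation}\label{eq:form}
M=M_0+\gamma I+\Xi,\qquad M_0\succeq0,\quad\operatorname{rank}M_0\le r/4,\quad\|\Xi\|\le1/4 .
\end{equation}
Define $\theta$ and $Q$ by (\ref{eq:cal}), and let $\beta=\gamma+\theta$. All eigenvalues of $M+\theta I$ are positive and at least $\beta-1/4$. At least $3r/4$ of them are at most $\beta+1/4$. Thus $\tr Q=r$ forces $1/2\le\beta\le5/4$. It follows that $\|Q\|\le4$, that $1/4\le\widehat c\le1$, and that at least $3r/4$ eigenvalues of $Q$ are at least $2/3$.

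On $\cG$, the matrix $SKS^\top$ has the form (\ref{eq:form}). Moreover $SK_hS^\top Q=I-(\beta I+\Xi)Q$ has norm at most $7$. Hence $\|K_hS^\top Q\|\le14$ and $\|KS^\top Q\|\le18$.

\emph{Step 2: concentration.} For $S,S'\in\cG$, the resolvent identity gives $Q-Q'=D+(\theta'-\theta)QQ'$, where
\[
D=Q(S'-S)KS'^\top Q'+QSK(S'-S)^\top Q',\qquad\|D\|_F\le C\|S-S'\|_F .
\]
Each of $Q,Q'$ dominates $2/3$ times a projection of rank at least $3r/4$, so $\tr(QQ')\ge2r/9$. Since $\tr(Q-Q')=0$, we get $|\theta'-\theta|\le C\|D\|_F/\sqrt r$, and then $\|Q-Q'\|_F\le C\|S-S'\|_F$. Also $|\widehat c-\widehat c\,'|\le C\|Q-Q'\|_F/\sqrt r$. So $Q_1$ and $Q_2$ are both $C$-Lipschitz on $\cG$ in the Frobenius norm.

Fix $i,v,v'$. The function $f(S)=(Sv)^\top Q_iSv'$ is bounded by $C$ and is $C$-Lipschitz on $\cG\cap\{\|Sv\|,\|Sv'\|\le3\}$. Extend it from this set to a function $\bar f$ on all matrices with the same two bounds. Gaussian concentration gives
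\begin{equation}\label{eq:conc}
\bbP\big(|\bar f-\bbE\bar f|>C\sqrt{t/r}\big)\le2e^{-t}.
\end{equation}
Since $\bbP(\|Sv\|>3)\le e^{-2r}$, the Cauchy--Schwarz inequality gives $|\bbE\bar f-\bbE[f1_\cG]|\le Ce^{-cr}$. It therefore remains to prove that
\begin{equation}\label{eq:mean}
\|\bbE[F_i1_\cG]-R^i\|\le C/\sqrt r .
\end{equation}

\emph{Step 3: the mean.} Changing the sign of a column of $S$ preserves $M$, $\cG$ and the law of $S$. Hence $\bbE[F_i1_\cG]$ is diagonal.

Let $z$ be column $j$ of $S$. Define $\theta_-$ and $Q_-$ by applying (\ref{eq:cal}) to $M_-=M-\hmu_jzz^\top$. They are independent of $z$. On $\cG\cap\{\|z\|\le3\}$, the matrix $M_-$ has the form (\ref{eq:form}), because $1/8+9\eta\le1/4$. So $\|Q_-\|\le4$ there.

Let $\widetilde Q=(M+\theta_-I)^{-1}$. Then $0\prec\widetilde Q\preceq Q_-$ and the difference has rank at most one, so $r-4\le\tr\widetilde Q\le r$. Both $Q$ and $\widetilde Q$ are decreasing functions of $M$, so Chebyshev's sum inequality gives $\tr(Q\widetilde Q)\ge r-4$. Taking traces in $Q-\widetilde Q=(\theta_--\theta)Q\widetilde Q$ yields $|\theta_--\theta|\le4/(r-4)$. Consequently
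\[
\|Q-\widetilde Q\|\le C/r,\qquad|\tr Q^2-\tr Q_-^2|\le C .
\]
Given any $Q_-$ with $\|Q_-\|\le4$, Chebyshev's inequality shows that with probability at least $0.9$,
\[
z^\top Q_-z=1+O(r^{-1/2}),\qquad\|Q_-z\|^2=r^{-1}\tr Q_-^2+O(r^{-1/2}).
\]
The Sherman--Morrison formula gives $\widetilde Qz=Q_-z/(1+\hmu_jz^\top Q_-z)$. Hence, on a subset of $\cG\cap\{\|z\|\le3\}$ of probability at least $1/2$,
\[
(F_i)_{jj}=z^\top Q_iz=(1+\hmu_j)^{-i}+O(r^{-1/2}),\qquad i=1,2,
\]
uniformly in $\hmu_j\ge0$. This subset meets the complement of the event in (\ref{eq:conc}), taken with $v=v'=e_j$ and $t=2$. Therefore $\bbE\bar f=(1+\hmu_j)^{-i}+O(r^{-1/2})$, which proves (\ref{eq:mean}). \qed

\subsection*{C. Proof of Lemma~\ref{lem:ball}}

Let $\pi$ be the density and $y_0$ the center of the ball. The vector field $(y-y_0)/\max(\delta,\|y-y_0\|)$ has norm at most one. Its divergence is $p/\delta$ inside the ball and nonnegative outside. Integration by parts gives
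\[
\bbP(\text{ball})\le(\delta/p)\,\bbE\|\nabla\log\pi\| .
\]
Here $\nabla\log\pi=2\nabla\kappa/\kappa-\nabla\phi$. A second integration by parts gives $\bbE\tr\nabla^2\phi=-\bbE\langle\nabla\phi,\nabla\log\pi\rangle$. Therefore
\[
\bbE\|\nabla\log\pi\|^2=4\,\bbE\frac{\|\nabla\kappa\|^2}{\kappa^2}+2\,\bbE\tr\nabla^2\phi-\bbE\|\nabla\phi\|^2\le6p\Lambda^2\,\bbE\kappa^{-2}.
\]
The Cauchy--Schwarz inequality completes the proof. \qed

\end{document}
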